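\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Subgradient algorithms for variable inequalities with transitive orders: strong convergence and optimal complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable inequalities defined by a $K$-convex function with values in $\RR^m$. The known subgradient algorithms converge in finite dimension under an inclusion between the ordering cones, which reduces the problem to one with a fixed cone. We replace this inclusion by a weaker assumption, which holds for every solvable problem with a transitive order and allows disconnected solution sets. In any Hilbert space, we prove that subgradients exist, we give an algorithm that converges strongly to a solution, and we give a second one that reaches accuracy $\eps$ with $O(\eps^{-(m+3)/2})$ subgradients for fixed $m\ge2$. This bound is optimal, even among randomized methods. In finite dimension convergence can also be obtained without transitivity, but the cost may then be exponential in the number of variables.
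\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$, let $F\colon X\to\RR^m$ be continuous, and let $K\colon\RR^m\rightrightarrows\RR^m$ have closed pointed convex cones as values. The variable order defined by $K$ is the relation
$$y\preceq y'\quad\Longleftrightarrow\quad y'-y\in K(y);$$
see \cite{Eich} for its theory and applications. Our subject is the variable inequalities problem
\begin{equation}\label{prob}
\text{find }x\in C\text{ with }F(x)\preceq0 .
\end{equation}
With $Z:=\{y\in\RR^m: y\preceq0\}$, its solution set is $S_*=C\cap F^{-1}(Z)$.

For constant $K$, subgradient methods for \eqref{prob} were given by Robinson \cite{Rob} and by Bello Cruz and Lucambio P\'erez \cite{BL}. Bello Cruz, Bouza Allende and Lucambio P\'erez \cite{BBL} extended them to variable cones, as Algorithms $R$ and $S$. They take $X=\RR^n$ and $S_*\ne\emptyset$, and they assume that (A1) the subgradients of $F$ are locally bounded, (A2) $F$ is $K$-convex, (A3) $K$ has closed graph, and
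\begin{equation}\tag{A4}
K(F(x^*))\subseteq K(F(x))\quad\text{for all }x^*\in S_*,\ x\in C.
\end{equation}
Then Algorithm $R$ converges to a solution, and Algorithm $S$ converges to the solution nearest to the starting point \cite[Theorems 5.6 and 5.12]{BBL}.

As those authors observe, (A4) makes \eqref{prob} equivalent to a problem with a fixed, though unknown, cone. It also forces $S_*$ to be convex, and it refers to the solutions one is looking for. Without it, both algorithms can break down at the first step (Example \ref{ex}). Moreover, \cite{BBL} gives no complexity bound and leaves open the existence of subgradients in infinite dimension. Later work such as \cite{BB} treats smooth optimization with variable orders; we know of no result for \eqref{prob} that settles these points.

Here we solve \eqref{prob} whenever $\preceq$ is transitive. This is a property of $K$ alone, and we need it only at the origin:
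\begin{equation}\label{trans}
y\preceq y'\ \text{ and }\ y'\preceq0\quad\Longrightarrow\quad y\preceq 0 .
\end{equation}
The idea is to look for $x$ together with a \emph{target} $y\in Z$ such that $F(x)\preceq y$. Subgradient inequalities give valid linear cuts for the pair $(x,y)$, and all the nonconvexity is confined to $\RR^m$. A single assumption covers both (A4) and \eqref{trans}. We obtain the following results.
\begin{itemize}
\item Subgradients exist and are locally bounded in every Hilbert space (Theorem \ref{exist}). So (A1) is not needed.
\item Algorithm $S_T$ converges strongly to a solution, whose distance to the starting point can be made as close to minimal as desired. Under (A4) the limit is the nearest solution (Theorem \ref{thmS}). In $\RR^n$, a variant converges without (A4) or \eqref{trans} (Theorem \ref{thmfree}).
\item Algorithm $R_T$ finds an $\eps$-solution with $O(\eps^{-(m+3)/2})$ subgradients, whatever the dimension of $X$ (Theorem \ref{thmR}). For transitive orders this is optimal up to a factor depending only on $m$ (Theorem \ref{lower}). Without \eqref{trans}, there is in general no bound independent of the dimension (Proposition \ref{expo}).
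\end{itemize}
Our bounds count evaluations of $F$ and of its subgradients. The order is treated as known, and in general the algorithms solve nonconvex auxiliary problems over $Z$.

Several ingredients come from earlier work. When $0$ is the only target, Algorithm $S_T$ is a shrinking projection method in the sense of \cite{TTK,BCW}. Outer approximation in the image space is classical in vector optimization \cite{Ben}. Cutting planes through points of a nonconvex set, or for classifying such points, are studied in \cite{BO,HJR}. The bounds there are a Helly-type number times a logarithm. Our rule for choosing targets needs $O(\eps^{-(m-1)/2})$ cuts, with no logarithm, which is the order of Dudley's approximation theorem \cite{Dud}. Its analysis adapts the counting of Macbeath regions by volume, in a body and in its polar, due to Arya, Arya, da Fonseca and Mount \cite{AAFM}.

Section \ref{sec2} collects notation and two facts on convex bodies, and Section \ref{sec3} deals with subgradients. The algorithms are stated in Section \ref{sec4} and analyzed in Section \ref{sec5}. Section \ref{sec6} contains the lower bounds, and Section \ref{sec7} some closing comments.

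\section{Preliminaries}\label{sec2}

We write $B[x,r]$ for a closed ball, $P_D$ for the projection onto a closed convex set $D$, $U^*$ for the adjoint of an operator $U$, and $\mathcal K^*$ for the dual of a cone $\mathcal K$. The notation $a\lesssim b$ means $a\le c_mb$ with $c_m>0$ depending only on $m$.

For $x\in X$ and $y\in\RR^m$ define the residual
$$w(x,y):=P_{K(F(x))^*}\bigl(F(x)-y\bigr).$$
By Moreau's decomposition \cite{BC}, the vector $w=w(x,y)$ satisfies
\begin{equation}\label{moreau}
F(x)\preceq y+w,\qquad \la w,F(x)-y\ra=\|w\|^2 .
\end{equation}

Let $\Omega\subset\RR^m$ be a convex body, that is, a compact convex set with nonempty interior. For $y\in\operatorname{int}\Omega$ put
$$h_y(\xi):=\max_{p\in\Omega}\la\xi,p-y\ra,\qquad d_\Omega(y):=\min_{\|\xi\|=1}h_y(\xi),\qquad V_\Omega(y):=\vol\{\xi: h_y(\xi)\le1\}.$$
Thus $d_\Omega(y)$ is the distance from $y$ to the boundary, and $V_\Omega(y)$ is the volume of the polar of $\Omega-y$. The function $\log V_\Omega$ is the universal barrier of \cite{NN}. The first lemma is a form of standard facts on Macbeath regions.

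\begin{lemma}\label{macb}
Let $y\in\operatorname{int}\Omega$.
\begin{itemize}
\item[i)] There is a parallelepiped $\Pi=-\Pi$ with $y+2\Pi\subseteq\Omega$ and $\vol\Pi\gtrsim1/V_\Omega(y)$.
\item[ii)] If $y\pm2v\in\Omega$, then $d_\Omega(y+v)\ge d_\Omega(y)/2$ and $V_\Omega(y+v)\ge(2/3)^mV_\Omega(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Choose $\xi_1,\dots,\xi_m$ in the convex body $A=\{h_y\le1\}$ so as to maximize $\Delta=|\det(\xi_1,\dots,\xi_m)|$. Since $0\in A$, we have $0<\Delta\le m!\,V_\Omega(y)$. The set
$$\Pi=\{v:|\la\xi_i,v\ra|\le1/(2m),\ i=1,\dots,m\}$$
has volume $m^{-m}/\Delta$. By Cramer's rule each $\xi\in A$ equals $\sum_it_i\xi_i$ with $|t_i|\le1$. Hence, for $v\in\Pi$, we have $\la\xi,2v\ra\le1$ on $A$. This means $\la\cdot,2v\ra\le h_y$, that is, $y+2v\in\Omega$.

ii) Here $|\la\xi,v\ra|\le h_y(\xi)/2$ for all $\xi$. Therefore $\frac12h_y\le h_{y+v}\le\frac32h_y$.
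\end{proof}

The next proof uses the gradient of a logarithmic Laplace transform as a change of variables, as in \cite{Kla}.

\begin{lemma}\label{volume}
If $\Omega\subseteq[-2,2]^m$, then for all $s,t>0$,
$$\vol\{y\in\operatorname{int}\Omega: d_\Omega(y)\ge t,\ V_\Omega(y)\ge s\}\lesssim\min\bigl\{s^{-2}t^{-m},\ s^{-2/(m+1)}\bigr\}.$$
\end{lemma}
\begin{proof}
By homogeneity, $\int e^{-h_y}\,d\xi=m!\,V_\Omega(y)$ and $\int h_ye^{-h_y}\,d\xi=m\cdot m!\,V_\Omega(y)$. Consider the probability density $\pi_y=e^{-h_y}/(m!\,V_\Omega(y))$. The function $h_y(\xi)+\la\xi,y\ra$ does not depend on $y$. Differentiating under the integral, we see that $\phi=\log V_\Omega$ is smooth on $\operatorname{int}\Omega$, that $b=\nabla\phi(y)$ is the mean of $\pi_y$, and that $\Sigma=\nabla^2\phi(y)$ is its covariance. So $\Sigma$ is positive definite and $\nabla\phi$ is injective. From $h_y(\xi)\ge d_\Omega(y)\|\xi\|$ we get $\|\nabla\phi(y)\|\le m/d_\Omega(y)$.

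By Markov's inequality, the ellipsoid $\{\xi:\la\Sigma^{-1}(\xi-b),\xi-b\ra\le2m\}$ has probability at least $1/2$. Since $\pi_y\le1/(m!\,V_\Omega(y))$, this gives $V_\Omega(y)\lesssim\sqrt{\det\Sigma}$. Changing variables,
$$\int_{\{d_\Omega\ge t\}}V_\Omega^2\,dy\lesssim\int_{\{d_\Omega\ge t\}}\det\nabla^2\phi\,dy\le\vol B[0,m/t]\lesssim t^{-m},$$
and the first bound follows.

If $d_\Omega(y)<\tau$, then one of the points $y\pm\sqrt m\,\tau e_i$ is outside $\Omega$, where the $e_i$ are the coordinate vectors. By Fubini's theorem and convexity, such $y\in\Omega$ fill a volume $\lesssim\tau$. Together with the first bound, this yields $\vol\{V_\Omega\ge s\}\lesssim\tau+s^{-2}\tau^{-m}$. Take $\tau=s^{-2/(m+1)}$.
\end{proof}

\section{On K-convexity}\label{sec3}

Following \cite{BBL}, $F$ is \emph{$K$-convex} if
$$F(\alpha x+(1-\alpha)z)\preceq\alpha F(x)+(1-\alpha)F(z)\quad\text{for all }x,z\in X,\ \alpha\in[0,1].$$
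A bounded linear operator $U\colon X\to\RR^m$ is a \emph{subgradient} of $F$ at $x$, written $U\in\partial F(x)$, if
\begin{equation}\label{subg}
F(z)-F(x)-U(z-x)\in K(F(x))\quad\text{for all }z\in X.
\end{equation}
Throughout the paper, \emph{$F$ is continuous and $K$-convex, and $K$ has closed graph}. In particular $Z$ is closed. Continuity of $F$ is also used in the convergence proofs of \cite{BBL}, where it is drawn from Lemma 3.2 of that paper.

\begin{lemma}\label{lip}
For each $\bar x\in X$ there are $r,\kappa>0$ such that $F$ is $\kappa$-Lipschitz on $B[\bar x,r]$, and $\|U\|\le\kappa$ whenever $x\in B[\bar x,r]$ and $U\in\partial F(x)$.
\end{lemma}
\begin{proof}
The cone $K(F(\bar x))$ is closed, convex and pointed, so some $e\in\RR^m$ satisfies $\la e,a\ra\ge2\|a\|$ on it. By continuity of $F$, closedness of the graph of $K$ and compactness of the unit sphere of $\RR^m$, there is $r>0$ such that, for all $x\in B[\bar x,2r]$,
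$$\|F(x)-F(\bar x)\|\le1\qquad\text{and}\qquad\la e,a\ra\ge\|a\|\ \text{ for all }a\in K(F(x)).$$
Let $x\ne z$ be in $B[\bar x,r]$, and write $z=x+td$ with $t>0$ and $\|d\|=1$. Put
$$s_-=\frac{F(x)-F(x-rd)}r,\qquad s=\frac{F(z)-F(x)}t,\qquad s_+=\frac{F(z+rd)-F(z)}r.$$
By $K$-convexity, $s-s_-\in K(F(x))$ and $s_+-s\in K(F(z))$. As $\|s_\pm\|\le2/r$, we obtain
$$\|s-s_-\|\le\la e,s-s_-\ra\le\la e,s_+-s_-\ra\le4\|e\|/r .$$
Hence $\|s\|\le\kappa:=(2+4\|e\|)/r$. For $U\in\partial F(x)$ and a unit vector $d$, repeat the argument with $z=x$ and $s=Ud$. The two inclusions then come from \eqref{subg}.
\end{proof}

\begin{theorem}\label{exist}
The set $\partial F(\bar x)$ is nonempty for every $\bar x\in X$, and $\partial F$ is locally bounded.
\end{theorem}
\begin{proof}
Only existence remains to be shown. We may assume $\bar x=0$. Take $\kappa$ from Lemma \ref{lip}. For a finite-dimensional subspace $Y\subseteq X$, let $\mathcal U_Y$ be the set of operators $U$ with $\|U\|\le\kappa$ and $F(z)-F(0)-Uz\in K(F(0))$ for all $z\in Y$.

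To see that $\mathcal U_Y\ne\emptyset$ we argue as in \cite[Theorem 3.7]{BBL}. By Rademacher's theorem, $F|_Y$ has derivatives $A_k$, of norm at most $\kappa$, at points $z^k\to0$ of $Y$. We may assume $A_k\to A$. For $z\in Y$ and $t\in(0,1]$, $K$-convexity gives
$$F(z)-F(z^k)-\frac{F(z^k+t(z-z^k))-F(z^k)}t\in K\bigl(F(z^k+t(z-z^k))\bigr).$$
Letting $t\to0$ and then $k\to\infty$, we get $F(z)-F(0)-Az\in K(F(0))$. So $AP_Y\in\mathcal U_Y$.

Identify the operators with the elements of the Hilbert space $X^m$. Each $\mathcal U_Y$ is bounded, closed and convex, hence weakly compact. Since $\mathcal U_{Y+Y'}\subseteq\mathcal U_Y\cap\mathcal U_{Y'}$, these sets have the finite intersection property. Any operator common to all of them belongs to $\partial F(0)$.
\end{proof}

\section{The Algorithms}\label{sec4}

In place of (A4), we suppose that a closed set $T\subseteq\RR^m$ of targets is given, with the following properties.

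\medskip
\noindent{\bf Assumptions}
\begin{itemize}
\item[(B1)] If $x\in C$ and $F(x)\preceq y$ for some $y\in T$, then $x\in S_*$.
\item[(B2)] There is $(x^*,y^*)\in C\times T$ with $y^*-F(x^*)\in K(F(x))$ for all $x\in C$.
\end{itemize}
We call a pair as in (B2) \emph{admissible}. Proposition \ref{targets} shows that, when $S_*\ne\emptyset$, one may take $T=\{0\}$ under (A4) and $T=Z$ under \eqref{trans}. Note that $\preceq$ is transitive as soon as
\begin{equation}\label{mono}
y\preceq y'\quad\Longrightarrow\quad K(y')\subseteq K(y),
\end{equation}
because $K(y)$ is a convex cone. Conversely, let $\preceq$ be transitive, $y\preceq y'$ and $a\in K(y')$. Then $y'-y+ta\in K(y)$ for all $t>0$, so $a\in K(y)$. This equivalence is well known \cite{Eich}.

\begin{example}\label{ex}
Let $X=\RR^2$, $F(x)=x$, and
\begin{equation}\label{alpha}
K(y)=\{(p,s)\in\RR^2:|p|\le\alpha(y_2)s\},
\end{equation}
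where $\alpha(t)=1+\max\{0,-t\}$. Since $\alpha$ is continuous and nonincreasing, $K$ has closed graph and satisfies \eqref{mono}. Let $C$ be the triangle with vertices $(2,-1)$, $(6,-2)$ and $(4,0)$. A point $x\in C$ is a solution exactly when $x_1+x_2-x_2^2\le0$. This concave function takes the values $0,0,4$ at the vertices, and is strictly concave on the edge joining the first two. Hence $S_*=\{(2,-1),(6,-2)\}$.

Started at $x^0=(4,0)$, both algorithms of \cite{BBL} project onto $C\cap(-K(x^0))$. This set is empty, because $x_1+x_2\ge1$ on $C$ and $x_1+x_2\le0$ on $-K(x^0)$.
\end{example}

\begin{definition}
A point $x\in C$ is an \emph{$\eps$-solution} if $F(x)\preceq y'$ for some $y'$ with $\dist(y',T)\le\eps$.
\end{definition}

\begin{remark}
For $T=\{0\}$ this says that $\dist(F(x),-K(F(x)))\le\eps$. Now let $T=Z$, let the order be transitive, and suppose that all the cones contain a ball $B[e,1]$. Then every $\eps$-solution satisfies the relaxed inequality $a:=F(x)-\eps e\preceq0$. Indeed, $K(F(x))\subseteq K(a)$ by \eqref{mono}. For $y\in Z$ with $\|y-y'\|\le\eps$ we thus have $y-a=(y'-F(x))+(\eps e+y-y')\in K(a)$, so $a\preceq y\preceq0$. Conversely, the relaxed inequality makes $x\in C$ an $\eps\|e\|$-solution.
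\end{remark}

Both algorithms start from a point $x^0\in C$. They rest on the sets
$$H(x,y,U):=\bigl\{(z,y')\in X\times\RR^m:\ \|w\|^2+\la U^*w,z-x\ra\le\la w,y'-y\ra\bigr\},\qquad w=w(x,y),$$
which are halfspaces when $w\ne0$.

The first algorithm takes subgradient steps toward one target at a time. Either it succeeds, or it produces a cut in $\RR^m$ that removes this target. Its data are $L,\rho>0$, an accuracy $\eps\in(0,L\rho]$, and a point $c\in\RR^m$. Put $C_\rho:=C\cap B[x^0,\rho]$.

\medskip
\noindent{\bf Algorithm $R_T$}

\smallskip
\noindent{\bf Initialization step.} Set $T_0=T\cap B[c,L\rho]$ and $\Omega_0=c+[-2L\rho,2L\rho]^m$.

\smallskip
\noindent{\bf Iterative step $k\ge0$.} Let $y^k$ minimize $V_{\Omega_k}$ on $T_k$. Starting from $z^0=x^0$, compute
$$w^i=w(z^i,y^k),\qquad U^i\in\partial F(z^i),\qquad z^{i+1}=P_{C_\rho}\bigl(z^i-L^{-2}(U^i)^*w^i\bigr)$$
for $i=0,1,\dots$. If $\|w^i\|\le\eps$, stop and return $z^i$. Otherwise leave this loop as soon as $\sum_{j\le i}\|w^j\|^2\ge2L^2\rho^2$. Then put $\lambda^k=\sum_{j\le i}w^j\big/\sum_{j\le i}\|w^j\|$ and
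$$T_{k+1}=\{y\in T_k:\la\lambda^k,y-y^k\ra\ge\eps/4\},\qquad\Omega_{k+1}=\{y\in\Omega_k:\la\lambda^k,y-y^k\ra\ge0\}.$$

\medskip
The second algorithm needs no constants of the problem. It approximately minimizes
$$f(z,y):=\|z-x^0\|+\eta\|y\|$$
over shrinking sets $E_1\supseteq E_2\supseteq\cdots$ in $X\times\RR^m$, where $\eta>0$ is arbitrary. These sets are not convex, and exact minimizers could jump between distant regions forever. We therefore leave a region only when this brings a definite gain.

The \emph{cells of level} $i\ge1$ are the cubes $2^{-i}(p+[0,1]^m)$ with $p\in\mathbb Z^m$. The only cell of level $0$ is $\RR^m$. For a cell $Q$, let
$$\mu_k(Q):=\inf\{f(z,y):(z,y)\in E_k,\ y\in Q\}\in[0,+\infty].$$

\noindent{\bf Selection rule at step $k\ge1$.} Set $Q^k_0=\RR^m$. For $i=1,\dots,k$, keep $Q_i^k=Q_i^{k-1}$ if
$$i<k,\qquad Q^k_{i-1}=Q^{k-1}_{i-1}\qquad\text{and}\qquad\mu_k(Q_i^{k-1})\le\mu_k(Q^k_{i-1})+\eta2^{-i}.$$
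Otherwise \emph{renew} level $i$: choose a cell $Q_i^k\subseteq Q^k_{i-1}$ of level $i$ with $\mu_k(Q_i^k)=\mu_k(Q_{i-1}^k)$. Finally, select a point $(x^k,y^k)$ at which the infimum $\mu_k(Q^k_k)$ is attained.

\medskip
\noindent{\bf Algorithm $S_T$}

\smallskip
\noindent{\bf Initialization step.} Set $E_1=C\times T$.

\smallskip
\noindent{\bf Iterative step $k\ge1$.} Obtain $(x^k,y^k)$ from the selection rule. If $w(x^k,y^k)=0$, stop. Otherwise take $U^k\in\partial F(x^k)$ and set $E_{k+1}=E_k\cap H(x^k,y^k,U^k)$.

\medskip
If $T=\{0\}$, the cells play no role, and $x^k$ is the projection of $x^0$ onto the convex set $\{z:(z,0)\in E_k\}$.

\section{Convergence Analysis}\label{sec5}

We first check the assumptions and the validity of the cuts, and then treat the two algorithms in turn.

\subsection{Properties of the Target Set}

\begin{proposition}\label{targets}
Let $x^*\in S_*$.
\begin{itemize}
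\item[i)] If \eqref{trans} holds, then $T=Z$ satisfies (B1), and $(x^*,F(x^*))$ is admissible.
\item[ii)] If $K(F(x^*))\subseteq K(F(x))$ for all $x\in C$, then $T=\{0\}$ satisfies (B1), and $(x^*,0)$ is admissible.
\item[iii)] Under (A4), $S_*$ is closed and convex.
\end{itemize}
\end{proposition}
\begin{proof}
In i), (B1) follows from \eqref{trans}, and $y^*-F(x^*)=0$. In ii), (B1) is the definition of $S_*$, and $-F(x^*)\in K(F(x^*))\subseteq K(F(x))$. Item iii) is proved as in \cite[Proposition 5.1]{BBL}. The set $C\cap F^{-1}(Z)$ is closed. If $z=\alpha x+(1-\alpha)x'$ with $x,x'\in S_*$ and $\alpha\in[0,1]$, then $K(F(z))$ contains $-F(x)$, $-F(x')$ and $\alpha F(x)+(1-\alpha)F(x')-F(z)$. So it contains $-F(z)$.
\end{proof}

\begin{lemma}\label{valid}
Let $x\in C$, $y\in\RR^m$ and $U\in\partial F(x)$. Then $H(x,y,U)$ contains every admissible pair and every point of the graph of $F$.
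\end{lemma}
\begin{proof}
In both cases the pair $(z,y')$ satisfies $y'-F(z)\in K(F(x))$. Adding \eqref{subg} gives $y'-F(x)-U(z-x)\in K(F(x))$. Take the inner product with $w=w(x,y)\in K(F(x))^*$ and use \eqref{moreau}:
$$0\le\la w,y'-y\ra-\|w\|^2-\la U^*w,z-x\ra.$$
This is the required inequality.
\end{proof}

\subsection{Complexity of Algorithm $R_T$}

The main step is to bound the number of targets. The following lemma requires no structure of the sets $T_k$.

\begin{lemma}\label{count}
Let $m\ge2$ and $\delta\in(0,1]$. Let $\Omega_0,\dots,\Omega_N\subseteq[-2,2]^m$ be convex bodies, and let $T_0\supseteq\dots\supseteq T_{N-1}$. Suppose that, for each $k<N$,
\begin{itemize}
\item[a)] $B[y,\delta]\subseteq\Omega_k$ for all $y\in T_k$;
\item[b)] $y^k$ minimizes $V_{\Omega_k}$ on $T_k$;
\item[c)] $\Omega_{k+1}=\{y\in\Omega_k:\la\lambda^k,y-y^k\ra\ge0\}$ for some $\lambda^k\ne0$.
\end{itemize}
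Then $N\lesssim\delta^{-(m-1)/2}$.
\end{lemma}
\begin{proof}
For $s\in\{2^j:j\in\mathbb Z\}$, let $I_s=\{k<N: s\le V_{\Omega_k}(y^k)<2s\}$. Suppose $I_s\ne\emptyset$, let $l$ be its least element, and put $\Omega=\Omega_l$. For $k\in I_s$ we have $y^k\in T_l$. So a) and b), applied at step $l$, give
\begin{equation}\label{phase}
d_\Omega(y^k)\ge\delta,\qquad V_\Omega(y^k)\ge V_\Omega(y^l)\ge s .
\end{equation}
Apply Lemma \ref{macb} i) to $\Omega_k$ and $y^k$, call the resulting set $\Pi_k$, and define
$$D_k=\{y^k+v: v\in\Pi_k,\ \la\lambda^k,v\ra<0\}.$$
By symmetry, $\vol D_k=\frac12\vol\Pi_k\gtrsim1/s$. As $D_k\subseteq\Omega_k\setminus\Omega_{k+1}$, these sets are pairwise disjoint. Moreover $y^k+2\Pi_k\subseteq\Omega_k\subseteq\Omega$. By \eqref{phase} and Lemma \ref{macb} ii), every $D_k$ with $k\in I_s$ lies in
$$\{y\in\operatorname{int}\Omega: d_\Omega(y)\ge\delta/2,\ V_\Omega(y)\ge(2/3)^ms\}.$$
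Comparing volumes by means of Lemma \ref{volume}, we find
$$|I_s|\lesssim\min\bigl\{s^{-1}\delta^{-m},\ s^{(m-1)/(m+1)}\bigr\}.$$
Both terms equal $\delta^{-(m-1)/2}$ at $s_0=\delta^{-(m+1)/2}$. Use the second for $s\le s_0$ and the first for $s>s_0$. Since $m\ge2$, both sums are geometric, and $N=\sum_s|I_s|\lesssim\delta^{-(m-1)/2}$.
\end{proof}

\begin{theorem}\label{thmR}
Let $m\ge2$, and let $F$ be $L$-Lipschitz on an open set containing $C_\rho$. Suppose that some admissible pair satisfies $\|x^*-x^0\|\le\rho$ and $\|y^*-c\|\le L\rho$. Then Algorithm $R_T$ returns an $\eps$-solution after at most
$$c_m\left(\frac{L\rho}{\eps}\right)^{(m+3)/2}$$
evaluations of $F$ and of a subgradient, where $c_m$ depends only on $m$. In particular, if $S_*\cap B[x^0,\rho]\neq\emptyset$, then:
\begin{itemize}
\item[i)] under \eqref{trans}, this holds with $T=Z$ and $c=F(x^0)$;
\item[ii)] under (A4), with $T=\{0\}$ and $c=0$, at most $\lceil2L^2\rho^2/\eps^2\rceil$ evaluations are made.
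\end{itemize}
\end{theorem}
\begin{proof}
A returned point is an $\eps$-solution, since $F(z^i)\preceq y^k+w^i$ by \eqref{moreau}. Each inner loop makes at most $\lceil2L^2\rho^2/\eps^2\rceil$ evaluations.

Suppose that step $k$ is completed without stopping, and write $u^j=(U^j)^*w^j$. For all small $d\in X$, \eqref{subg} gives
$$\la u^j,d\ra\le\la w^j,F(z^j+d)-F(z^j)\ra\le L\|w^j\|\|d\|.$$
Hence $\|u^j\|\le L\|w^j\|$. Using $x^*\in C_\rho$ and then Lemma \ref{valid},
\begin{align*}
\|z^{j+1}-x^*\|^2&\le\|z^j-x^*\|^2+2L^{-2}\la u^j,x^*-z^j\ra+L^{-4}\|u^j\|^2\\
&\le\|z^j-x^*\|^2+L^{-2}\bigl(2\la w^j,y^*-y^k\ra-\|w^j\|^2\bigr).
\end{align*}
Summing over the loop, we obtain
$$2\Bigl\la\sum_jw^j,y^*-y^k\Bigr\ra\ge\sum_j\|w^j\|^2-L^2\rho^2\ge\frac12\sum_j\|w^j\|^2\ge\frac\eps2\sum_j\|w^j\|.$$
That is,
\begin{equation}\label{deep}
\la\lambda^k,y^*-y^k\ra\ge\eps/4 .
\end{equation}
Thus $\lambda^k\ne0$ and, by induction, $y^*$ belongs to every $T_k$. Since $\|\lambda^k\|\le1$, induction also shows that $B[y,\eps/4]\subseteq\Omega_k$ for all $y\in T_k$. So $V_{\Omega_k}$ is continuous on the nonempty compact set $T_k$, and the algorithm is well defined.

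The change of variables $y\mapsto(y-c)/(L\rho)$ multiplies all the functions $V_{\Omega_k}$ by one constant. Lemma \ref{count} with $\delta=\eps/(4L\rho)$ then shows that $\lesssim(L\rho/\eps)^{(m-1)/2}$ steps are completed. This proves the general bound.

For i), use Proposition \ref{targets} i) and $\|F(x^*)-F(x^0)\|\le L\rho$. In ii) we have $y^0=y^*=0$. So \eqref{deep} cannot hold, and the algorithm stops during its first loop.
\end{proof}

\subsection{Convergence of Algorithm $S_T$}

We begin with the selection rule. The next lemma uses nothing about problem \eqref{prob}, and $E_{k+1}$ may depend on the points selected earlier.

\begin{lemma}\label{select}
Let $E_1\supseteq E_2\supseteq\cdots$ be weakly sequentially closed subsets of $X\times\RR^m$ whose sections $\{z:(z,y)\in E_k\}$ are convex. Suppose that they have a common point $(x^*,y^*)$. Then the selection rule is well defined, $f(x^k,y^k)\le f(x^*,y^*)+\eta$ for all $k$, and $(x^k,y^k)$ converges strongly to a point of $\bigcap_kE_k$.
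\end{lemma}
\begin{proof}
The function $f$ is coercive and weakly lower semicontinuous, so each finite $\mu_k(Q)$ is attained. As $\mu_k(\RR^m)\le f(x^*,y^*)$ and every cell is the union of its subcells of the next level, the rule is well defined. Whether level $i$ is kept or renewed, $\mu_k(Q^k_i)\le\mu_k(Q^k_{i-1})+\eta2^{-i}$. Therefore
\begin{equation}\label{near}
\mu_k(Q_i^k)\le f(x^k,y^k)\le\mu_k(Q^k_i)+\eta2^{-i}\qquad(0\le i\le k).
\end{equation}
For $i=0$ this gives $f(x^k,y^k)\le\beta:=f(x^*,y^*)+\eta$. So the selected points are bounded, and only finitely many cells of each level are ever used.

We claim that each sequence $(Q^k_i)_k$ is eventually constant. This is clear for $i=0$. Suppose that $Q^k_{i-1}=Q_{i-1}$ for all $k\ge k_0$, where $k_0\ge i$. Let $k<l$ be consecutive renewals of level $i$ after $k_0$, and put $Q=Q_i^k=Q_i^{l-1}$. The inequality in the rule fails at step $l$, so
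$$\mu_l(Q)>\mu_l(Q_{i-1})+\eta2^{-i}\ge\mu_k(Q_{i-1})+\eta2^{-i}=\mu_k(Q)+\eta2^{-i}.$$
The value $\mu_k(Q)$ is nondecreasing in $k$, and it lies in $[0,\beta]$ whenever $Q$ is chosen. Hence each cell is chosen at finitely many renewals of level $i$. There are thus finitely many such renewals, which proves the claim.

The final cells $Q_i$ are nested and have a single common point $\bar y$, and $y^k\to\bar y$. Every weak cluster point of $(x^k)$ belongs to the closed convex set
$$D=\{z:(z,\bar y)\in E_k\text{ for all }k\},$$
which is therefore nonempty. Let $\bar x=P_D(x^0)$. For fixed $i$ and large $k$, \eqref{near} gives $f(x^k,y^k)\le f(\bar x,\bar y)+\eta2^{-i}$. Consequently
$$\limsup_{k\to\infty}\|x^k-x^0\|\le\|\bar x-x^0\| .$$
By weak lower semicontinuity of the norm, $\bar x$ is the only weak cluster point of $(x^k)$. So $x^k-x^0$ converges weakly to $\bar x-x^0$, and the last inequality makes the convergence strong.
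\end{proof}

\begin{theorem}\label{thmS}
Assume (B1) and (B2). For every $x^0\in C$ and $\eta>0$, Algorithm $S_T$ is well defined, and it stops at, or converges strongly to, a point $\bar x\in S_*$. In particular, if $S_*\ne\emptyset$, then:
\begin{itemize}
\item[i)] under \eqref{trans}, this holds with $T=Z$, and
$$\|\bar x-x^0\|\le\inf_{x\in S_*}\bigl\{\|x-x^0\|+\eta(1+\|F(x)\|)\bigr\},$$
where the right side tends to $\dist(x^0,S_*)$ as $\eta\to0$;
\item[ii)] under (A4), this holds with $T=\{0\}$, and $\bar x=P_{S_*}(x^0)$.
\end{itemize}
\end{theorem}
\begin{proof}
Subgradients exist by Theorem \ref{exist}. Each $E_k$ is the intersection of $C\times T$ with closed halfspaces, so it is weakly sequentially closed and has convex sections. By Lemma \ref{valid} it contains every admissible pair $(x^*,y^*)$. As in Lemma \ref{select}, every step is then well defined, and
\begin{equation}\label{bound}
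\|x^k-x^0\|\le\|x^*-x^0\|+\eta(1+\|y^*\|).
\end{equation}
Write $w^k=w(x^k,y^k)$. If $w^k=0$, then $F(x^k)\preceq y^k$, and $x^k\in S_*$ by (B1).

If the algorithm does not stop, Lemma \ref{select} gives a strong limit $(\bar x,\bar y)\in\bigcap_kE_k$. This point lies in every $H(x^k,y^k,U^k)$, and hence
$$\|w^k\|\le\|\bar y-y^k\|+\|U^k\|\,\|\bar x-x^k\|.$$
The sequence $(U^k)$ is bounded, by Lemma \ref{lip} applied at $\bar x$. So $w^k\to0$. Passing to the limit in $y^k+w^k-F(x^k)\in K(F(x^k))$ yields $F(\bar x)\preceq\bar y$. As $(\bar x,\bar y)\in C\times T$, (B1) gives $\bar x\in S_*$.

Item i) follows from \eqref{bound} and Proposition \ref{targets} i). In ii), $x^k$ is the projection of $x^0$ onto a set containing $S_*$, by Proposition \ref{targets} ii). Thus $\|\bar x-x^0\|\le\dist(x^0,S_*)$, and Proposition \ref{targets} iii) identifies $\bar x$.
\end{proof}

In finite dimension the selection rule also allows us to drop (B1) and (B2). We add covering constraints in the style of Piyavskii \cite{Piy}, with the Lipschitz constant as a further unknown. For $X=\RR^n$, let $E_1=C\times Z\times[0,\infty)$. Select $(x^k,y^k,t^k)\in E_k$ by the rule, applied in $\{0\}\times\RR^{n+m+1}$, so that the cells subdivide all the variables. Take $U^k\in\partial F(x^k)$ and, with no stopping test, set
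$$E_{k+1}=\bigl\{(z,y,t)\in E_k:\ (z,y)\in H(x^k,y^k,U^k),\ \ \min\{1,\|y-F(x^k)\|\}\le t\|z-x^k\|\bigr\}.$$

\begin{theorem}\label{thmfree}
If $X=\RR^n$ and $S_*\ne\emptyset$, this sequence $(x^k)$ converges to a point of $S_*$.
\end{theorem}
\begin{proof}
Take $x^*\in S_*$, and let $r,\kappa$ be given by Lemma \ref{lip} at $x^*$. The sets $E_k$ are closed. By Lemmas \ref{lip} and \ref{valid}, they all contain $(x^*,F(x^*),\max\{\kappa,1/r\})$. By Lemma \ref{select}, the selected points converge to some $(\bar x,\bar y,\bar t)\in\bigcap_kE_k$. Then $\min\{1,\|\bar y-F(x^k)\|\}\le\bar t\,\|\bar x-x^k\|\to0$. Hence $F(\bar x)=\bar y\in Z$.
\end{proof}

\section{Lower Bounds}\label{sec6}

In this section a \emph{method} knows $C$ and $K$, may be randomized, and has unlimited computing power. It learns about $F$ from an oracle that, given $x\in X$, returns $F(x)$ and one element of $\partial F(x)$. It must work for every such oracle. We count its output as one of its queries.

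The next proof places an independent copy of the Nemirovski--Yudin function \cite{NY} in each of many disjoint caps of a paraboloid. A similar use of independent fibers appears in mixed-integer optimization \cite{BJKM}. The count of revealed signs is in the spirit of \cite{BGP}.

\begin{theorem}\label{lower}
For each $m\ge2$ there is a mapping $K$, with closed graph and transitive order, that has the following property. Let $0<\eps\le1/16$, $T=Z$ and $C=X=\RR^n$, with $n$ large enough. Suppose that a method makes at most $\nu$ queries, and finds an $\eps$-solution with probability at least $1/2$ for every $K$-convex $2$-Lipschitz $F$ with $S_*\cap B[0,1]\ne\emptyset$. Then $\nu\gtrsim\eps^{-(m+3)/2}$.
\end{theorem}
\begin{proof}
\emph{The order.} For $a,v\in\RR^{m-1}$, let $\ell_a(v)=\la a,v\ra-\|a\|^2/2$ and $\psi(v)=\max_{\|a\|\le1}\ell_a(v)$. The function $\psi$ is $1$-Lipschitz, the maximum is attained at the projection of $v$ onto the unit ball, and
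\begin{equation}\label{tangent}
\ell_a(v)=\psi(v)-\|v-a\|^2/2\qquad\text{if }\|v\|\le1.
\end{equation}
Fix $\bar p\in\RR^{m-1}$ of norm $3$. On $\RR^{m-1}\times\RR$ define the $\sqrt2$-Lipschitz function $q(p,s)=s+2-\psi(p-\bar p)$ and the cones $K_\theta=\{(p,s):\|p\|\le\theta s\}$. Put
$$K(y)=K_4\ \text{ if }q(y)\le0,\qquad K(y)=K_1\ \text{ if }q(y)>0 .$$
The graph of $K$ is closed. Since $q$ does not decrease along directions of $K_1$, \eqref{mono} holds. For the same reason, and because $q(0)=-1/2$, we have $Z\subseteq\{q\le0\}$. If $\|v\|\le1$, the point $(\bar p+v,\psi(v)-2)$ has $q=0$ and lies in $-K_4$, so it belongs to $Z$.

We use variables $x=(v,u)$ and maps $F(x)=(\bar p+v,\,g(x)-2)$ with $g$ convex. All the cones contain the ray $\{0\}\times\RR_+$. So $F$ is $K$-convex, and each subgradient of $g$ gives one of $F$. If $g(x)\ge\psi(v)+2\eps$, then every $y'$ with $F(x)\preceq y'$ has $q(y')\ge2\eps$, and hence $\dist(y',Z)\ge\sqrt2\,\eps$. Such an $x$ is not an $\eps$-solution.

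\emph{The instances.} Let $a_1,\dots,a_M$ be a maximal family in $B[0,1/2]\subset\RR^{m-1}$ with mutual distances at least $\sqrt{8\eps}$. Comparing volumes gives $M\ge(32\eps)^{-(m-1)/2}$. Define
$$b_j=\ell_{a_j}+4\eps,\qquad g_0=\max\bigl\{\ell_a+2\eps:\ \|a\|\le1,\ \|a-a_j\|^2\ge4\eps\text{ for all }j\bigr\},$$
and $\bar g=\max\{g_0,b_1,\dots,b_M\}$. All unit vectors $a$ occur in $g_0$, as $4\eps\le1/4$. We claim that $\bar g\ge\psi+2\eps$. Let $a$ be the projection of $v$ onto the unit ball. If $a$ occurs in $g_0$, the claim holds at $v$. Otherwise $\|a\|<1$, so $a=v$, and $\|v-a_j\|^2<4\eps$ for some $j$. Then $b_j(v)\ge\psi(v)+2\eps$ by \eqref{tangent}.

Let $N=\lfloor(8\eps)^{-2}\rfloor$ and $u\in\RR^{M\times N}$; any further coordinates of $\RR^n$ are ignored. For $\sigma\in\{\pm1\}^{M\times N}$ and $J\in\{1,\dots,M\}$, put
$$G(x)=\max_{j,i}\{b_j(v)+\sigma_{ji}u_{ji}\},\qquad g^\sigma=\max\{G,\bar g\},\qquad g^{\sigma,J}=\max\bigl\{G,\,g_0,\,\max_{j\ne J}b_j\bigr\}.$$
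The instances are given by $g=g^{\sigma,J}$. This function is $\sqrt2$-Lipschitz, so $F$ is $2$-Lipschitz. Let $x^*=(a_J,u)$, where $u_{Ji}=-4\eps\sigma_{Ji}$ and the other rows of $u$ vanish. Then $\|x^*\|\le1$, and \eqref{tangent} gives $g^{\sigma,J}(x^*)=\psi(a_J)$. So $x^*\in S_*$.

\emph{The oracles.} We first describe an oracle for the auxiliary function $g^\sigma$. Given $x$, scan the pairs $(j,i)$ in nonincreasing order of $b_j(v)+|u_{ji}|$, with a fixed rule for ties, and reveal their signs. Stop after the first pair with $\sigma_{ji}u_{ji}\ge0$, or at the end of the list. No unscanned term of $G$ exceeds the term at which the scan stopped, so the revealed signs determine $G(x)$. If $G(x)\ge\bar g(v)$, return the gradient of the first scanned term that attains $G(x)$. Otherwise return a subgradient of $\bar g$ at $v$, chosen independently of $\sigma$.

Say that $x$ \emph{exposes} $j$ if $b_j(v)>G(x)$. In that case the whole row $j$ has been scanned, since an unscanned pair $(j,i)$ would give $G(x)\ge b_j(v)+|u_{ji}|$.

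Suppose that $x$ does not expose $J$. Then $g^{\sigma,J}(x)=g^\sigma(x)\ge\psi(v)+2\eps$, so $x$ is not an $\eps$-solution. Also, the vector returned above is a subgradient of $g^{\sigma,J}$. In the first case it is the gradient of an active affine term. In the second, $b_J(v)\le G(x)<\bar g(v)$, so $g^{\sigma,J}=\bar g$ near $x$. Let the oracle for $g^{\sigma,J}$ give this same answer at such points, and any valid answer elsewhere.

\emph{The count.} Draw $\sigma$ and $J$ uniformly and independently, and run the method on $g^\sigma$ for at most $\nu$ queries. The answers depend only on revealed signs, so the other signs remain independent and uniform. Each newly revealed sign ends its scan with probability at least $1/2$. Hence at most $2\nu$ signs are revealed in expectation, and the expected number of exposed rows is at most $2\nu/N$. This run is independent of $J$, so it exposes $J$ with probability at most $2\nu/(MN)$.

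If it does not expose $J$, it coincides with the run on $g^{\sigma,J}$ that uses the same random choices, and that run fails. Therefore $2\nu/(MN)\ge1/2$, and $\nu\ge MN/4\gtrsim\eps^{-(m-1)/2}\eps^{-2}$.
\end{proof}

Finally we show that a failure of \eqref{trans} can rule out every bound independent of the dimension.

\begin{proposition}\label{expo}
Suppose that $y\notin Z$, $y+d\in Z$, and $d\in K(y+td)$ for all $t\ge0$. Let $C=B[0,1]\subset\RR^n$. There is a family of solvable problems, with $F$ being $K$-convex and $8\|d\|$-Lipschitz, on which any method needs at least $\frac12e^{n/6}$ queries to find, with probability $1/2$, a point $x\in C$ with $F(x)\ne y$.
\end{proposition}
\begin{proof}
For a unit vector $a$, let $F(x)=y+g_a(x)d$, where
$$g_a(x)=\max\{g(x),\,4\la a,x\ra-3\},\qquad g(x)=\max\{0,\,8\|x\|-8\}.$$
This map is $K$-convex by the hypothesis on $d$, and $a\in S_*$. The inequality $4\la a,x\ra-3\ge g(x)$ forces $\la a,x\ra\ge3/4$ and $\|x\|\le5/4$, and so $\la a,x/\|x\|\ra\ge3/5$. For fixed $x$ and uniformly random $a$, this has probability at most $e^{-n(3/5)^2/2}\le e^{-n/6}$, by the bound on spherical caps \cite[Lemma 2.2]{Ball}. Where the inequality fails, $g_a=g$ near $x$, and the oracle can answer independently of $a$. Apply the union bound to the $\nu$ queries of the run on $g$. Except with probability $\nu e^{-n/6}$, the run on $g_a$ is the same, and $F(x)=y$ at each of its queries in $C$.
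\end{proof}

In this situation a method cannot even lower $\dist(F(x),Z)$ below the constant $\dist(y,Z)>0$ with fewer queries. The hypothesis holds for the cones \eqref{alpha}, with $y=(3,-2)$ and $d=(0,1)$, whenever $\alpha$ is positive and continuous with $\alpha(-2)=1$ and $\alpha(-1)=3$.

\section{Final Remarks}\label{sec7}

Three regimes appear for $K$-convex variable inequalities. Under (A4), $O(\eps^{-2})$ subgradients suffice, as for a fixed cone. For transitive orders the worst-case number is $\Theta(\eps^{-(m+3)/2})$. For general orders a convergent algorithm still exists in $\RR^n$, but the cost may be exponential in $n$.

The algorithms of \cite{BBL} consult $K$ only at the values $F(x^k)$, and so do ours when $T=\{0\}$. For transitive orders, some global knowledge of $K$ is unavoidable. To see this, take $C=[1,2]\subset\RR$, $F(x)=(x,-1)$ and $\xi\in C$. Let $K$ equal $\{(p,s):|p|\le2s\}$ on the half-line $\{(\xi,s):s\le-1\}$, and $\{0\}\times\RR_+$ elsewhere. The graph is closed, the order is transitive, and $S_*=\{\xi\}$. Yet $F(x)$, $\partial F(x)$ and $K(F(x))$ do not depend on $\xi$ at any $x\ne\xi$.

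We have not estimated the arithmetic cost of the auxiliary problems, which depends on how $Z$ is described, and we have not optimized the dependence of the constants on $m$.

\end{document}
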